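# Affine Predictors Are Universal in Bayesian Contextual Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bayesian contextual optimization prescribes the decision that minimizes expected cost under a distribution over predictive models. The best such distribution can outperform the best single model, but the size of this gain has been unknown. We show that, for a broad class of two-stage linear programs, it is the entire cost of misspecification. Distributions over one fixed compact set of affine predictors approximate every policy in a ball of difference-of-convex maps to arbitrary accuracy. Such maps include all policies with Lipschitz gradient and all ReLU networks. The radius of the compact set depends on neither the accuracy nor the dimension of the context. We prove three further results: (i) a complete-recourse linear program has this property if and only if some scenario distribution makes all undominated decisions optimal at once; (ii) two derivatives are the exact smoothness threshold in dimension five and higher; and (iii) the full-information optimum can be learned, by a Gibbs update that scores whole ensembles or, at the minimax rate, by convex programming.

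**Keywords:** Contextual Stochastic Optimization; Generalized Bayesian Inference; Model Misspecification; Two-Stage Linear Programming; Universal Approximation

## 1. Introduction

In contextual stochastic optimization, a decision-maker observes a context, predicts an uncertain outcome, and optimizes against the prediction (Bertsimas and Kallus 2020). Decision-focused learning selects the predictor whose decisions are best (Elmachtoub and Grigas 2022). If the model class is misspecified, even that predictor incurs a loss that more data cannot remove.

Xie, Abdin, and Fang (2026) recently proposed *Bayesian contextual optimization* (BCO), which optimizes against a distribution over point predictors. It involves three benchmarks,

$$
R^\circ\le \mathcal R^\star\le R^\star .
$$

Here $R^\circ$ is the full-information optimum, $R^\star$ is the risk of the best single predictor, and the *measure-level oracle* $\mathcal R^\star$ is the best risk over all distributions on the predictors. The potential of BCO is the gap $R^\star-\mathcal R^\star$. Xie et al. explain this gap for costs that are affine in the outcome, where it vanishes for linear models. They do not locate $\mathcal R^\star$ for problems with recourse, which include their newsvendor and shipment applications.

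One would expect linear models to gain little. A mixture of affine predictors has an affine mean, so it generally cannot approximate the true conditional distribution. We show that the first inequality is nevertheless an equality.

The newsvendor problem shows why. Let $\tau$ be the critical fractile. A low forecast with probability $\tau$ and a high forecast with probability $1-\tau$ make every order between them optimal. A pair of affine predictors therefore accepts the desired order wherever it brackets that order, and dictates the order wherever its two members nearly coincide. We peel the context space one thin cap at a time. Each cap receives a pair that nearly coincides on the cap and brackets the desired policy on everything not yet removed. Geometric weights give earlier pairs priority.

The paper makes four contributions.

- **Universality.** If an optimal policy is a difference of convex maps of size $L$, then $\mathcal R^\star=R^\circ$ for the affine predictors of norm at most $CL$. The constant $C$ depends only on the optimization problem. For an arbitrary data distribution, equality holds in the limit of large radius (Theorem 1).
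- **Characterization.** We determine exactly which complete-recourse linear programs have this property (Theorem 2).
- **Smoothness threshold.** In the newsvendor problem with at least five features, a compact class suffices for the Hölder ball of order $s$ exactly when $s\ge2$. For $s<2$, the worst-case uniform error at radius $B$ is $B^{-s/(2-s)}$ up to a logarithmic factor (Theorem 3).
- **Learning.** The operational likelihood of Xie et al. attains $R^\circ$ when it scores ensembles in place of their members (Theorem 4). A convex program followed by a sort attains $R^\circ$ at the minimax rate, up to a logarithm in dimension four (Theorem 5).

### 1.1 Related Literature

Three lines of work are relevant: decision-focused scenario generation, generalized Bayesian inference, and approximation theory.

Homem-de-Mello et al. (2024) show that one well-chosen scenario can induce an optimal decision in a two-stage linear program with fixed recourse. That scenario is generally a nonlinear function of the context, so their affine and tree predictors compete with the best rule in their own class. Islip et al. (2025) learn several scenarios with neural networks. Qi, Grigas, and Shen (2025) learn context-dependent probabilities on a fixed support, and Han, Hu, and Shen (2025) use deep networks for the newsvendor problem. These approaches address misspecification by enriching the predictive model. Our scenarios are affine, their coefficients are bounded, and their probabilities do not depend on the context.

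Gibbs posteriors score parameters individually (Bissiri, Holmes, and Walker 2016). The predictively oriented posteriors of McLatchie et al. (2025) score the mixture, and recover the truth when it is itself a mixture of the models. Section 5.1 borrows the principle of scoring the mixture, but obtains optimal decisions when the truth is far from every mixture. Priors with geometric weights appear in Fuentes-García, Mena, and Walker (2010).

Hempel, Goulart, and Lygeros (2015) represent piecewise-affine maps through parametric programs designed for the target map, whereas our program is given. Kégl (2003) aggregates regressors by weighted medians. Our result differs from approximation by averages of bounded ridge functions (Barron 1993), whose metric entropy is too small to cover a $C^2$ ball in more than four dimensions.

Our proofs use several known devices. Successive cuts and priority lists go back to Mangasarian (1968) and Rivest (1987). Control functions for difference-of-convex maps are due to Veselý and Zajíček (1989), following Hartman (1959). Counting caps through a parallel body adapts an idea of Dudley (1974). The convex program in Section 5.2 adapts the estimator of Siahkamari et al. (2020).

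Section 2 gives the setting and Section 3 the construction. Section 4 states the structural results, Section 5 treats learning, and Section 6 concludes. All proofs are in the e-companion.

## 2. Preliminaries

### 2.1 Bayesian Contextual Policies

The context $X$ lies in the closed Euclidean unit ball $\mathbb B\subset\mathbb R^d$. The outcome $Y\in\mathbb R^{d_y}$ has a finite first moment, and $\mathbb P$ is the law of $(X,Y)$. A decision $z$ in a nonempty closed set $\mathcal Z\subseteq\mathbb R^{d_z}$ costs $c(z;y)$. The following assumption is in force throughout.

**Assumption 1 (Regular Cost).** The cost is $L_c$-Lipschitz on $\mathcal Z\times\mathbb R^{d_y}$. Either $\mathcal Z$ is compact, or $c(z;y)\ge c_0\|z\|$ for some $c_0>0$.

An *optimal policy* $\pi^\circ$ minimizes $\mathbb E[c(z;Y)\mid X=x]$ for almost every $x$. Its risk is $R^\circ$. Assumption 1 gives $\mathbb E\|\pi^\circ(X)\|<\infty$.

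An affine predictor is $f_\theta(x)=Wx+b$, where $\theta=(W,b)$. Set $\|\theta\|=\max_{x\in\mathbb B}\|f_\theta(x)\|$ and $\Theta_B=\{\theta:\|\theta\|\le B\}$. The set $\Theta_\infty$ contains all affine predictors. Following Xie et al. (2026), any probability measure $\rho$ on $\Theta_B$ with a finite first moment is called a posterior. Its policy and risk are

$$
\pi_\rho(x)\in\arg\min_{z\in\mathcal Z}\int c(z;f_\theta(x))\,\rho(d\theta),
\qquad
\mathcal R(\rho)=\mathbb E\,c(\pi_\rho(X);Y).
$$

Ties are broken by the lexicographic minimum. Among our theorems, only the lower bound in Theorem 3 uses this choice. We write $\mathcal R_B^\star$ for the infimum of $\mathcal R$ over posteriors on $\Theta_B$, and $R_B^\star$ for the infimum over Dirac measures.

The letter $C$ denotes constants that depend only on $(c,\mathcal Z)$ and may change between occurrences. Constants $C_d$ may also depend on $d$.

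**Definition 1 (Difference-of-Convex Ball).** The class $\mathcal G_L$ consists of the maps $g:\mathbb R^d\to\mathbb R^{d_z}$ with coordinates $g_r=g_r^+-g_r^-$, where each $g_r^\pm$ is convex and $L$-Lipschitz and $|g_r^\pm(0)|\le L$.

We identify such a map with its restriction to $\mathbb B$. Suppose a function, its gradient, and the Lipschitz constant of its gradient are bounded by $L$. Adding and subtracting $L\|x\|^2/2$, and extending the two convex parts beyond $\mathbb B$, shows that it lies in $\mathcal G_{2L}$. Every continuous piecewise-affine map, and hence every ReLU network, lies in some $\mathcal G_L$.

### 2.2 Two-Stage Linear Programs

A two-stage linear program with fixed complete recourse and an uncertain right-hand side has cost

$$
c(z;y)=q^\top z+\max_{\lambda\in\Lambda}\lambda^\top(y-Tz)
=\max_{j\le J}\{a_j^\top z+\lambda_j^\top y\}. \tag{1}
$$

Here $\Lambda$ is the dual polytope of the recourse problem, $\lambda_1,\dots,\lambda_J$ are its vertices, and $a_j=q-T^\top\lambda_j$. We call (1) a *complete-recourse LP* when $\mathcal Z$ is a polytope.

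**Example 1 (Newsvendor).** Measure demand from a baseline, and let $\mathcal Z=[-1,1]$ and $c(z;y)=\tau(y-z)^++(1-\tau)(z-y)^+$, where $0<\tau<1$.

**Example 2 (Shipment).** There are $d_z\ge2$ warehouses and $d_y\ge d_z$ locations. Let $\mathcal Z=\mathbb R_+^{d_z}$ and

$$
c(z;y)=p_1\mathbf 1^\top z+\min_{s,v\ge0}\Big\{p_2\mathbf 1^\top v+\sum_{i,l}\gamma_{il}s_{il}:\ \sum_i s_{il}\ge y_l,\ \sum_l s_{il}\le z_i+v_i\Big\},
$$

with $p_1>0$ and $\gamma\ge0$. Location $i\le d_z$ is the home of warehouse $i$, in the sense that

$$
\Delta_i:=\min_{l\le d_z,\ l\ne i}(\gamma_{il}-\gamma_{ll})\in(0,p_2-p_1).
$$

After relabeling locations, the instance of Xie et al. (2026) has this form, with $p_1=5$, $p_2=100$, and $\Delta_i=1.1624$. Only some right-hand sides are uncertain here, so we treat it separately from (1).

## 3. Layered Posteriors

### 3.1 Indifference and Sharpness

The construction needs scenario groups that accept a decision when they surround it and enforce that decision when they collapse.

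**Condition 1.** There are a set $\mathcal Z_0\subseteq\mathcal Z$, a matrix $H$, vectors $u_1,\dots,u_J\in\mathbb R^{d_y}$, a probability vector $\alpha$, and a constant $\kappa\ge1$ with the following properties.

(i) *(Indifference)* If $z\in\mathcal Z_0$, $t\ge0$, and $\|y_j-Hz-tu_j\|\le t$ for all $j$, then $z$ minimizes $\sum_j\alpha_jc(\cdot;y_j)$ over $\mathcal Z$.

(ii) *(Sharpness)* For all $z\in\mathcal Z_0$, $z'\in\mathcal Z$, and $y$,
$$
|c(z';y)-c(z;y)|\le\kappa\,[c(z';Hz)-c(z;Hz)].
$$

(iii) *(Repair)* A continuous piecewise-affine map $\Pi:\mathbb R^{d_z}\to\mathcal Z_0$ satisfies $c(\Pi(z);y)\le c(z;y)$ for all $z\in\mathcal Z$ and all $y$.

Section 4.2 verifies this condition for both examples.

**Definition 2 (Layered Posterior).** Let $\omega=(\theta_{ij})$ be a bounded array of parameters, with columns $j\le J$ and finitely or countably many rows $i\ge1$. With $\beta=1/(2\kappa+1)$, define the probability measure

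$$
\rho[\omega]\ \propto\ \sum_i\sum_j\beta^i\alpha_j\,\delta_{\theta_{ij}}.
$$

### 3.2 Peeling the Context Space

Fix $g\in\mathcal G_L$. Its *control function*

$$
\psi=\|H\|\sum_r(g_r^++g_r^-)
$$

is convex and $M$-Lipschitz, where $M=2d_z\max\{1,\|H\|\}L$.

At a point $\xi$, replace each $g_r^\pm$ by an affine minorant that is exact at $\xi$. This produces an affine map $g_\xi$ and a subgradient $p_\xi$ of $\psi$. Put $t_\xi(x)=p_\xi^\top(\xi-x)$. The replacement errors are nonnegative, and their sum bounds $\|g_\xi(x)-g(x)\|$. Hence

$$
\|Hg_\xi(x)-Hg(x)\|\le\psi(x)-\psi(\xi)+t_\xi(x). \tag{2}
$$

On the whole sublevel set $\{\psi\le\psi(\xi)\}$, the linearization error is thus bounded by an affine function that vanishes at $\xi$. This is what keeps the coefficients bounded as the accuracy improves.

**Definition 3 (Peeling).** Let $0<\varepsilon\le M$. A list $\xi_1,\dots,\xi_K\in2\mathbb B$ is an *$\varepsilon$-peeling* for $g$ if $\psi(\xi_1)\ge\dots\ge\psi(\xi_K)$ and every $x\in\mathbb B$ has an index $l$ with

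$$
\psi(\xi_l)\ge\psi(x),\qquad t_{\xi_l}(x)\le\varepsilon .
$$

To a peeling we attach the affine predictors

$$
f_{\theta_{ij}^\circ}(x)=Hg_{\xi_i}(x)+\big(t_{\xi_i}(x)+\varepsilon\big)u_j. \tag{3}
$$

**Proposition 1 (Realization).** *Suppose Condition 1(i)–(ii) holds, and fix an $\varepsilon$-peeling for $g\in\mathcal G_L$. Then $\|\theta_{ij}^\circ\|\le CL$. Let $\omega$ be any bounded array with at least $K$ rows such that $\|\theta_{ij}-\theta_{ij}^\circ\|\le\varepsilon$ for $i\le K$. For every $x\in\mathbb B$ with $g(x)\in\mathcal Z_0$,*

$$
\sup_y\big|c(\pi_{\rho[\omega]}(x);y)-c(g(x);y)\big|\le C\varepsilon .
$$

*Proof.* See Section EC.1.2.

## 4. Theoretical Analysis

### 4.1 The Measure-Level Oracle

**Theorem 1 (Universality).** *Suppose Condition 1 holds. There is a constant $C$, independent of $d$, with the following property. For every $L\ge1$, $g\in\mathcal G_L$, and $\varepsilon\in(0,1]$, some posterior $\rho$ on $\Theta_{CL}$ with at most $C_d(L/\varepsilon)^{(d+1)/2}$ atoms satisfies*

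$$
c(\pi_\rho(x);y)\le c(z;y)+C\|g(x)-z\|+\varepsilon
\qquad\text{for all }x\in\mathbb B,\ y\in\mathbb R^{d_y},\ z\in\mathcal Z. \tag{4}
$$

*Consequently:*

*(a) If some optimal policy lies in $\mathcal G_L$, then $\mathcal R_B^\star=R^\circ$ for all $B\ge CL$.*

*(b) For every $\mathbb P$, $\lim_{B\to\infty}\mathcal R_B^\star=R^\circ$.*

*Proof.* See Section EC.1.3.

When $g$ is a feasible policy, taking $z=g(x)$ shows that $\pi_\rho$ is as good as $g$, up to $\varepsilon$, at every context and every outcome.

The bounds of Xie et al. (2026) measure misspecification by the expected Wasserstein distance between the predictive and true conditional distributions. If $\mathbb E[Y\mid X]$ is not affine, that distance is bounded away from zero over all posteriors. Theorem 1 shows that the regret can still be made arbitrarily small. By contrast, if $c$ is affine in $y$, a posterior acts only through its mean and $\mathcal R_B^\star=R_B^\star$.

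*Remark 1 (Small misspecification).* Suppose $g$ maps $\mathbb B$ into $\mathcal Z_0$, and $g-g_0\in\mathcal G_L$ for an affine map $g_0$. Inequality (2) holds with the control function of $g-g_0$, and the predictors (3) then lie within $CL$ of $Hg_0$. The posterior therefore only needs a spread proportional to the size of the nonlinearity.

### 4.2 A Characterization of Universal Problems

A decision is *undominated* if no feasible decision costs at most as much in every scenario and strictly less in some scenario.

**Theorem 2 (Characterization).** *For a complete-recourse LP and any $d\ge1$, the following are equivalent.*

*(a) Some scenario distribution makes every undominated decision optimal.*

*(b) Condition 1 holds.*

*(c) $\mathcal R_\infty^\star=R^\circ$ for every $\mathbb P$.*

*They hold whenever $0\in\operatorname{conv}\{a_1,\dots,a_J\}$. When they fail, $\mathcal R_\infty^\star>R^\circ$ for a noiseless distribution on finitely many contexts.*

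*Proof.* See Section EC.1.3.

Either a compact affine class suffices for each ball $\mathcal G_L$, or even the unrestricted affine class fails. The sufficient condition $0\in\operatorname{conv}\{a_j\}$ says that the deterministic problem stays bounded below when its first-stage constraints are dropped. It covers every multiproduct newsvendor problem with nonnegative overage and underage costs, over any polytope.

For a problem that fails, take

$$
c(z;y)=\sum_{r=1}^2[(y_r-z_r)^+-z_r],\qquad
\mathcal Z=\{z\ge0:2z_1+3z_2\le5,\ 3z_1+2z_2\le5\}.
$$

The decisions $(0,5/3)$ and $(5/3,0)$ are undominated. Their midpoint is strictly worse than $(1,1)$ in every scenario, so they are never optimal together.

**Corollary 1 (Canonical Problems).** *The newsvendor and shipment problems satisfy Condition 1, so Theorem 1 applies to both.*

*Proof.* See Section EC.1.3.

### 4.3 The Smoothness Threshold

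Let $\mathcal H^s$ be the unit Hölder ball on $\mathbb R^d$. For $s\le1$, its members satisfy $|g|\le1$ and are $s$-Hölder with constant one. For $1<s\le2$, they satisfy $|g|,\|\nabla g\|\le1$, and their gradients are $(s-1)$-Hölder with constant one. In the newsvendor problem, define

$$
\mathcal E_s(B)=\sup_{g\in\mathcal H^s}\ \inf_{\rho\text{ on }\Theta_B}\ \sup_{x\in\mathbb B}|\pi_\rho(x)-g(x)|.
$$

**Theorem 3 (Smoothness Threshold).** *Consider the newsvendor problem.*

*(a) There is a radius $B_0$, independent of $d$, such that $\mathcal E_2(B_0)=0$.*

*(b) Let $d\ge5$ and $0<s<2$. There are positive constants $c',C'$, depending on $d,s,\tau$, such that for all $B\ge2$,*

$$
c'\big(B\sqrt{\log B}\big)^{-s/(2-s)}\le\mathcal E_s(B)\le C'B^{-s/(2-s)}.
$$

*Moreover, for every finite $B$, some $\mathbb P$ with an optimal policy in $\mathcal H^s$ has $\mathcal R_B^\star>R^\circ$.*

*Proof.* See Section EC.1.3.

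Neither the threshold nor the exponent grows with the dimension. The lower bound comes from two context distributions whose supports are $\delta$ apart, although all their one-dimensional projections agree up to a shift of about $\delta^2$.

## 5. Learning Methods

The data are i.i.d. pairs $(x_l,y_l)$, $l\le n$. In this section Condition 1 holds and some optimal policy lies in $\mathcal G_L$, where $L\ge1$.

When the best affine predictor is unique, the concentration theorem of Xie et al. (2026) shows that their posterior collapses onto it. Reaching the oracle requires a posterior that remains dispersed. We give two ways to learn one.

### 5.1 Gibbs Updating over Ensembles

Let $\rho_0$ be a prior with a Lebesgue density bounded away from zero on $\Theta_B$. Let $Q_0$ be the law of an infinite array $\omega$ with i.i.d. entries from $\rho_0$. Applying the operational likelihood of Xie et al. to the aggregate policy gives

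$$
Q_n(d\omega)\ \propto\ \exp\Big(-\lambda\sum_{l=1}^nc(\pi_{\rho[\omega]}(x_l);y_l)\Big)\,Q_0(d\omega).
$$

The decision-maker draws $\omega\sim Q_n$ and uses $\pi_{\rho[\omega]}$.

**Theorem 4 (Consistency for the Full-Information Optimum).** *Suppose $\mathcal Z$ is compact and $CL\le B<\infty$. There is a constant $C'$, depending on $c,\mathcal Z,d,L,\rho_0$, such that for all $\lambda>0$ and $\varepsilon\in(0,1]$,*

$$
\mathbb E\int\mathcal R(\rho[\omega])\,Q_n(d\omega)-R^\circ
\le C'\Big(\varepsilon+\lambda+\frac{\varepsilon^{-(d+1)/2}\log(2/\varepsilon)}{\lambda n}\Big).
$$

*The regret tends to zero whenever $\lambda\to0$ and $\lambda n\to\infty$. It is $O(n^{-2/(d+5)}\log n)$ for $\lambda=n^{-2/(d+5)}$.*

*Proof.* See Section EC.1.4.

The predictor class and the prior stay fixed as $n$ grows, and no ensemble size has to be chosen.

### 5.2 A Minimax-Optimal Posterior by Convex Programming

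Suppose $\mathcal Z$ and $c(\cdot;y)$ are convex. The following procedure takes $L$ as input.

1. **Fit.** For each coordinate $r$ and observation $l$, introduce affine functions $\phi_{rl}^\pm$ with slope of norm at most $L$ and intercept in $[-3L,3L]$. Let $z_l$ have coordinates $\phi_{rl}^+(x_l)-\phi_{rl}^-(x_l)$. Solve the convex program
$$
\min\sum_lc(z_l;y_l)\quad\text{s.t.}\quad z_l\in\mathcal Z,\qquad\phi_{ri}^\pm(x_l)\le\phi_{rl}^\pm(x_l)\quad\text{for all }r,i,l.
$$
Set $\hat g_r=\max_l\phi_{rl}^+-\max_l\phi_{rl}^-$.

2. **Sort.** Let $r_n=n^{-\min\{1/2,\,2/d\}}$. Take a grid of cubes of diameter $r_n$. List the vertices of the cubes that meet $\mathbb B$ in decreasing order of the control function of $\Pi\circ\hat g$, whose decomposition is given by Lemma EC.2.

3. **Return** the layered posterior $\hat\rho$ of the predictors (3) for $\Pi\circ\hat g$ and this list, with $\varepsilon=Mr_n$.

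**Theorem 5 (Minimax Rate).** *Let $n\ge2$. The posterior $\hat\rho$ has at most $C_dn^2$ atoms, all in $\Theta_{CL}$, and*

$$
\mathbb E\,\mathcal R(\hat\rho)-R^\circ\le C_dL\,r_n,
$$

*with an additional factor $\log n$ when $d=4$. In the newsvendor problem, every learning method has expected regret at least $c'r_n$ on some $\mathbb P$ with an optimal policy in $\mathcal G_1$, where $c'>0$ depends on $d$ and $\tau$.*

*Proof.* See Section EC.1.4.

The lower bound applies to all methods, including kernel estimators and neural networks.

## 6. Concluding Remarks

In the two-stage problems characterized here, replacing one affine predictor by a distribution over affine predictors removes the whole cost of misspecification. A fixed compact parameter set suffices for a ball of policies with two derivatives, and the optimum can be learned from data.

The results have limits. Layered posteriors are built for decisions and are not calibrated forecasts. Their weights decay geometrically, so the guarantees concern exact solutions of the weighted program and do not transfer to a small Monte Carlo sample from it. We give no mixing-time bound for $Q_n$. The optimal number of atoms, the smoothness threshold for $d\le4$, and the exact order of $\mathcal R_B^\star-R^\circ$ below the threshold are not determined here.

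---

# E-Companion

## EC.1 Omitted Proofs

### EC.1.1 Supplementary Results

We use four standard facts. Piecewise-affine maps always have finitely many pieces.

**(F1)** A continuous piecewise-affine real function on a Euclidean space is a difference of two maxima of finitely many affine functions (Melzer 1986). Euclidean projection onto a polytope is continuous and piecewise affine. So is the lexicographic solution of a bounded linear program, as a function of its feasible right-hand sides.

**(F2)** A point of a polytope is Pareto-minimal for $z\mapsto Az$ if and only if it minimizes $w^\top Az$ for some strictly positive $w$ (Isermann 1974).

**(F3)** Consider a loss in $[0,D]$ with risk $R$ and empirical risk $R_n$, and let $Q_n\propto e^{-\lambda nR_n}Q_0$. For every fixed probability measure $Q$ (Alquier 2024, Section 4),

$$
\mathbb E\int R\,dQ_n\le\int R\,dQ+\frac{\mathrm{KL}(Q\|Q_0)}{\lambda n}+\frac{\lambda D^2}{8}.
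$$

**(F4)** The convex $L$-Lipschitz functions on $\mathbb B$ that are bounded by $L$ have sup-norm metric entropy at most $C_d(L/u)^{d/2}$ at scale $u$ (Bronshtein 1976). For a function class bounded by $D$ with sup-norm entropy $\mathsf H$, the expected supremum of the difference between empirical and population means is at most a universal multiple of

$$
\inf_{0<v\le D}\Big\{v+n^{-1/2}\int_v^D\sqrt{1+\mathsf H(u)}\,du\Big\}.
$$

This is Dudley's entropy bound; see Wainwright (2019, Chapter 5).

**Lemma EC.1 (Short Peelings).** *Every $g\in\mathcal G_L$ has an $\varepsilon$-peeling with $K\le C_d(M/\varepsilon)^{(d+1)/2}$.*

*Proof.* Put $S_1=\mathbb B$. While the compact set $S_i$ is nonempty, let $\xi_i$ maximize $\psi$ over it, and set

$$
S_{i+1}=\{x\in S_i:t_{\xi_i}(x)\ge\varepsilon\}.
$$

The values $\psi(\xi_i)$ are nonincreasing. A point removed at step $l$ satisfies $\psi(x)\le\psi(\xi_l)$ and $t_{\xi_l}(x)<\varepsilon$. It remains to count the steps.

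Let $h=\varepsilon/M\le1$. If $S_{i+1}\ne\emptyset$, then $p_{\xi_i}\ne0$. With $v=p_{\xi_i}/\|p_{\xi_i}\|$, we have $v^\top x\le v^\top\xi_i-h$ on $S_{i+1}$. Therefore

$$
\{\xi_i+w:w\in\mathbb B,\ v^\top w>1-h\}\subseteq(S_i+\mathbb B)\setminus(S_{i+1}+\mathbb B).
$$

The cap on the left has volume at least $h^{(d+1)/2}/C_d$. The sets on the right are pairwise disjoint and lie in $2\mathbb B$. Comparing volumes bounds the number of steps. ∎

**Lemma EC.2 (Repair).** *If $L\ge1$ and $g\in\mathcal G_L$, then $\Pi\circ g\in\mathcal G_{CL}$.*

*Proof.* By (F1), a coordinate of $\Pi$ has the form $\max_i\ell_i-\max_i\ell_i'$ with affine $\ell_i,\ell_i'$. Let $b$ bound the absolute values of all their coefficients, and put $\chi=b\sum_r(g_r^++g_r^-)$. Each function $\ell_i\circ g+\chi$ or $\ell_i'\circ g+\chi$ is a constant plus a nonnegative combination of the $g_r^\pm$. It is therefore convex and $CL$-Lipschitz, with absolute value at most $CL$ at the origin. The required decomposition is

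$$
\max_i(\ell_i\circ g+\chi)-\max_i(\ell_i'\circ g+\chi).\qquad∎
$$

**Lemma EC.3 (Separated Measures with Close Projections).** *Let $d\ge5$. For all sufficiently small $\delta$, there are probability measures $\nu_+,\nu_-$ on the unit sphere whose supports are at distance at least $\delta$, such that for all $w\in\mathbb R^d$ and $r\in\mathbb R$,*

$$
\nu_-(w^\top x\le r)\le\nu_+\Big(w^\top x\le r+C_d\|w\|\delta^2\sqrt{\log(1/\delta)}\Big).
$$

*Proof.* Constants in this proof depend only on $d$. Put $k=d-1\ge4$ and $\ell=\sqrt{\log(1/\delta)}$. Let $\mu$ be the uniform probability measure on the sphere.

*Construction.* Take a maximal $\delta$-separated subset $U$ of the sphere and independent uniform signs $(\sigma_u)_{u\in U}$. Define

$$
\varphi_\pm(x)=\prod_{u\in U:\ \|u-x\|\le2\delta}(1\pm\sigma_u),
\qquad \mu_\pm=\varphi_\pm\mu .
$$

Each product has at most $5^d$ factors, so it is bounded by a constant. Its expectation is one.

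If $\|x-x'\|\le\delta$, a point of $U$ within $\delta$ of $x$ occurs in the products at both $x$ and $x'$. Then $\varphi_+(x)\varphi_-(x')=0$. This proves the separation of the supports.

*Concentration.* For a unit vector $v$, let $\mathrm{Cap}(v,t)$ be the part of the sphere where $v^\top x\ge1-t$. Its $\mu$-measure $G(t)$ has derivative proportional to $(t(2-t))^{k/2-1}$ on $[0,2]$.

For $t\ge\delta^2$, the quantity $\mu_\pm(\mathrm{Cap}(v,t))$ depends on at most $C_d(\sqrt t/\delta)^k$ signs. Each sign changes it by at most $C_d\delta^k$. The square root of the sum of the squared changes is thus at most

$$
C_d\delta^{k/2}t^{k/4}\le C_d\delta^2t^{k/2-1},
$$

where we used $k\ge4$ and $\delta\le\sqrt t$.

Let $v$ range over a $\delta^2$-net of the sphere. Let $t$ range over the multiples of $\delta^2$ in $(0,2]$ and the value $2$. There are $O(\delta^{-2d})$ such pairs. By McDiarmid's inequality and a union bound, some choice of signs satisfies

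$$
|\mu_\pm(\mathrm{Cap}(v,t))-G(t)|\le C_d\,\delta^2\ell\,t^{k/2-1} \tag{EC.1}
$$

for all of them. Taking $t=2$ shows that both total masses are $1+O(\delta^2\ell)$. Since $G(t)\le C_dt^{k/2-1}$, the normalized measures $\nu_\pm$ also satisfy (EC.1), with a larger constant.

*Comparison.* Let $h=C_1\delta^2\ell$ for a large constant $C_1$. Take $\delta$ small enough that $h\le1/2$. We claim that, for every unit $v$ and every $t\le1$,

$$
\nu_\mp(\mathrm{Cap}(v,t))\le\nu_\pm(\mathrm{Cap}(v,t+h)). \tag{EC.2}
$$

For $t<0$ the left side is zero. Otherwise, choose a net point $v'$ within $\delta^2$ of $v$, and grid values

$$
t_1\in[t+\delta^2,t+2\delta^2],\qquad t_2\in[t+h-2\delta^2,t+h-\delta^2].
$$

Then $\mathrm{Cap}(v,t)\subseteq\mathrm{Cap}(v',t_1)$ and $\mathrm{Cap}(v',t_2)\subseteq\mathrm{Cap}(v,t+h)$. Also $t_2-t_1\ge h/2$ and $t_2\le3/2$. Integrating $G'$ over the upper half of $[t_1,t_2]$ gives

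$$
G(t_2)-G(t_1)\ge h\,t_2^{k/2-1}/C_d.
$$

For large $C_1$ this exceeds the sum of the two errors from (EC.1), which proves (EC.2).

For $t>1$, take complements and apply (EC.2) in direction $-v$:

$$
\begin{aligned}
1-\nu_+(\mathrm{Cap}(v,t+2h))
&\le\nu_+(\mathrm{Cap}(-v,2-t-2h))\\
&\le\nu_-(\mathrm{Cap}(-v,2-t-h))\le1-\nu_-(\mathrm{Cap}(v,t)).
\end{aligned}
$$

Thus $\nu_-(\mathrm{Cap}(v,t))\le\nu_+(\mathrm{Cap}(v,t+2h))$ for every real $t$. Setting $v=-w/\|w\|$ proves the lemma. The case $w=0$ is trivial. ∎

### EC.1.2 Omitted Proofs in Section 3

**Proof of Proposition 1.** For $\xi\in2\mathbb B$ and $x\in\mathbb B$, each affine minorant has absolute value at most $6L$, and $|t_\xi(x)|\le3M$. Since $\varepsilon\le M$, we get $\|\theta_{ij}^\circ\|\le CL$.

Fix $x\in\mathbb B$ with $z=g(x)\in\mathcal Z_0$. Let $l$ be its index from Definition 3, and let $z'=\pi_{\rho[\omega]}(x)$. Put $y_{ij}=f_{\theta_{ij}}(x)$ and $t_i=t_{\xi_i}(x)+\varepsilon$. For $i\le l$ we have $\psi(\xi_i)\ge\psi(x)$. By (2) and (3),

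$$
\|y_{ij}-Hz-t_iu_j\|\le t_i\qquad(i\le l). \tag{EC.3}
$$

Define

$$
D=c(z';Hz)-c(z;Hz),\qquad D_i=\sum_j\alpha_j[c(z';y_{ij})-c(z;y_{ij})].
$$

Sharpness gives $D\ge0$. We bound each $D_i$ from below.

- For $i<l$, indifference and (EC.3) give $D_i\ge0$.
- For $i=l$, we have $t_l\le2\varepsilon$, so $\|y_{lj}-Hz\|\le2\bar u\varepsilon$ with $\bar u=1+\max_j\|u_j\|$. Hence $D_l\ge D-4L_c\bar u\varepsilon$.
- For $i>l$, sharpness gives $D_i\ge-\kappa D$.

Since $z'$ minimizes the posterior expected cost and $\sum_{i>l}\beta^{i-l}\le1/(2\kappa)$,

$$
0\ge\sum_i\beta^{i-l}D_i\ge D/2-4L_c\bar u\varepsilon .
$$

Thus $D\le8L_c\bar u\varepsilon$. Sharpness now yields $\sup_y|c(z';y)-c(z;y)|\le8\kappa L_c\bar u\varepsilon$. ∎

### EC.1.3 Omitted Proofs in Section 4

**Proof of Theorem 1.** By Lemma EC.2, the map $\Pi\circ g$ lies in $\mathcal G_{CL}$, and it takes values in $\mathcal Z_0$. Apply Lemma EC.1 and Proposition 1 to it, at accuracy $\varepsilon/C$ and with $\omega=(\theta_{ij}^\circ)$. The resulting posterior has the stated support and number of atoms. It satisfies

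$$
c(\pi_\rho(x);y)\le c(\Pi(g(x));y)+\varepsilon .
$$

Both $c$ and $\Pi$ are Lipschitz. For $z\in\mathcal Z$, Condition 1(iii) therefore gives

$$
c(\Pi(g(x));y)\le c(\Pi(z);y)+C\|g(x)-z\|\le c(z;y)+C\|g(x)-z\|.
$$

This proves (4). Now set $z=\pi^\circ(x)$, take expectations, and let $\varepsilon\downarrow0$. We obtain

$$
0\le\mathcal R_{CL}^\star-R^\circ\le C\inf_{g\in\mathcal G_L}\mathbb E\|g(X)-\pi^\circ(X)\|.
$$

Part (a) follows at once. Part (b) follows because smooth maps are dense in $L_1(\mathbb P_X)$ and each lies in some $\mathcal G_L$. ∎

**Proof of Theorem 2.** Let $A$ be the matrix with rows $a_j^\top$. Let $\mathcal Z_0$ be the set of undominated decisions, and let $H=T$.

*Step 1: active pieces.* Each $\lambda_j$ is a vertex, so there is a vector $u_j$ with

$$
(\lambda_j-\lambda_i)^\top u_j\ge\|\lambda_j-\lambda_i\|\quad\text{for all }i.
$$

If $\|y-Tz-tu_j\|\le t$, then $(\lambda_j-\lambda_i)^\top(y-Tz)\ge0$ for all $i$. Piece $j$ of (1) is then active at $z$, so $a_j$ is a subgradient of $c(\cdot;y)$ at $z$.

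In particular, at $y=tu_j$ with $t$ large, piece $j$ is active on all of $\mathcal Z$. It follows that $\mathcal Z_0$ is the Pareto-minimal set of $z\mapsto Az$. By (F2), it is a finite union of faces, each of which minimizes $w^\top Az$ for a strictly positive probability vector $w$.

*Step 2: sharpness and repair always hold.* Let $1/\kappa$ be the smallest entry among these finitely many vectors $w$. For $z\in\mathcal Z_0$ and $z'\in\mathcal Z$, put $v=A(z'-z)$. One of the vectors $w$ satisfies $w^\top v\ge0$. Hence $\max_iv_i\ge0$, and $-w_jv_j\le\max_iv_i$ for each $j$. Therefore

$$
|c(z';y)-c(z;y)|\le\|A(z'-z)\|_\infty\le\kappa\max_jv_j=\kappa[c(z';Tz)-c(z;Tz)]. \tag{EC.4}
$$

This is Condition 1(ii).

To define $\Pi$, first project onto $\mathcal Z$, obtaining a point $z$. Then minimize $(\mathbf 1^\top Az',z_1',\dots,z_{d_z}')$ lexicographically over $\{z'\in\mathcal Z:Az'\le Az\}$. The result is undominated and costs no more than $z$ in any scenario. By (F1), Condition 1(iii) holds.

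*Step 3: a dichotomy.* Let $z^1,\dots,z^N$ be the undominated vertices and let $\bar z$ be their mean. The minimax theorem gives

$$
\eta:=\min_\alpha\max_{z\in\mathcal Z}\alpha^\top A(\bar z-z)=\max_{z\in\mathcal Z}\min_ja_j^\top(\bar z-z)\ge0,
$$

where $\alpha$ ranges over probability vectors.

Suppose $\eta=0$, as is the case when $0\in\operatorname{conv}\{a_j\}$. Then $\bar z$ minimizes $\alpha^\top Az$ for some $\alpha$. So does each $z^l$, and hence so does every point of $\mathcal Z_0\subseteq\operatorname{conv}\{z^l\}$. Step 1 now gives Condition 1(i), so (b) holds. Theorem 1 gives (c). For large $t$, the distribution $\sum_j\alpha_j\delta_{tu_j}$ gives (a).

Suppose instead that $\eta>0$. Choose $\tilde z\in\mathcal Z$ with $a_j^\top(\bar z-\tilde z)\ge\eta$ for all $j$. Then $\bar z$ is suboptimal under every scenario distribution. Optimal sets are convex, so (a) fails. It remains to show that (c) fails, since Theorem 1 then rules out (b).

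*Step 4: a hard distribution.* Place $mN$ distinct contexts $x_1,\dots,x_{mN}$ in order on a line segment. Let $z^{(i)}$ cycle through $z^1,\dots,z^N$, so that the contexts form $m$ blocks of length $N$. Let $X$ be uniform on these contexts, with $Y=Tz^{(i)}$ at $x_i$. By (EC.4), $z^{(i)}$ is optimal at $x_i$.

For an affine predictor $\theta$, let $j(\theta,i)$ be the smallest active index in $c(\tilde z;f_\theta(x_i))$. The contexts at which a given index is the smallest active one form an interval. Thus $j(\theta,\cdot)$ is constant on all but at most $J$ blocks.

On a block where it is constant, the average of $a_{j(\theta,i)}^\top(z^{(i)}-\tilde z)$ is at least $\eta$. All these terms are bounded uniformly in $\theta$ and $m$. For large $m$ and every $\theta$, we therefore have

$$
\frac1{mN}\sum_ia_{j(\theta,i)}^\top(z^{(i)}-\tilde z)\ge\frac\eta2. \tag{EC.5}
$$

Fix a posterior $\rho$, and put $s_i=\int a_{j(\theta,i)}\,\rho(d\theta)$. This is a subgradient at $\tilde z$ of the objective that $\pi_\rho(x_i)$ minimizes. Hence $s_i^\top(\pi_\rho(x_i)-\tilde z)\le0$. Integrating (EC.5) and subtracting these inequalities gives

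$$
\frac\eta2\le\frac1{mN}\sum_is_i^\top\big(z^{(i)}-\pi_\rho(x_i)\big)
\le\frac1{mN}\sum_i\big\|A\big(\pi_\rho(x_i)-z^{(i)}\big)\big\|_\infty
\le\kappa\,[\mathcal R(\rho)-R^\circ].
$$

The last step uses (EC.4). Thus $\mathcal R_\infty^\star\ge R^\circ+\eta/(2\kappa)$. ∎

**Proof of Corollary 1.** The newsvendor problem has slopes $-\tau$ and $1-\tau$, so Theorem 2 applies.

For the shipment problem, linear programming duality gives

$$
c(z;y)=p_1\mathbf 1^\top z+\max_{\nu\in[0,p_2]^{d_z}}\Big\{\sum_ly_l^+\min_i(\gamma_{il}+\nu_i)-\nu^\top z\Big\}.
$$

The cost is thus Lipschitz and at least $p_1\|z\|$. Every maximizer $\nu$ yields the subgradient $p_1\mathbf 1-\nu$ in $z$.

Take $\mathcal Z_0=\mathcal Z$, $\Pi(z)=z^+$, and $Hz=(z,0)$. Let $u_0=-\mathbf 1$. For $1\le i\le d_z$, let $u_i$ equal $3$ at the home locations other than $i$, and $-1$ elsewhere. Suppose $\|y-Hz-tu_j\|\le t$. Then demand is nonpositive at every location that is not a home.

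If $j=0$, each home demand is at most the local stock. Serving it locally matches the dual value at $\nu=0$. Hence $a_0=p_1\mathbf 1$ is a subgradient.

If $j=i\ge1$, warehouse $i$ has surplus $z_i-y_i^+\in[0,2t]$, and every other home has a shortage of at least $2t$. Send the surplus to a home that attains $\Delta_i$, and serve all remaining demand locally. The recourse cost is

$$
\gamma_{ii}y_i^++\sum_{l\le d_z,\ l\ne i}[\gamma_{ll}y_l+p_2(y_l-z_l)]-(p_2-\Delta_i)(z_i-y_i^+).
$$

This equals the dual value at $\nu=p_2\mathbf 1-\Delta_ie_i$. Hence $a_i=(p_1-p_2)\mathbf 1+\Delta_ie_i$ is a subgradient.

The vector $\sum_{i\ge1}a_i/\Delta_i$ is a negative multiple of $\mathbf 1$. So $\sum_j\alpha_ja_j=0$ for some strictly positive probability vector $\alpha$, which proves indifference.

The $a_j$ also span $\mathbb R^{d_z}$, so $\max_ja_j^\top v\ge r\|v\|$ for some $r>0$. Taking $t=0$ shows that all of them are subgradients of $c(\cdot;Hz)$ at $z$. Sharpness follows with $\kappa=\max\{1,L_c/r\}$. ∎

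**Proof of Theorem 3.** *Upper bounds.* Let $g\in\mathcal H^s$ and $\tilde g\in\mathcal G_L$. Apply (4) to $\tilde g$, with $z=y=g(x)$. This gives

$$
\min\{\tau,1-\tau\}\,|\pi_\rho(x)-g(x)|\le C|\tilde g(x)-g(x)|+\varepsilon .
$$

Since $\mathcal H^2\subseteq\mathcal G_2$, part (a) follows.

For $s<2$, let $\tilde g$ be the convolution of $g$ with a smooth, symmetric, compactly supported kernel at scale $h\le1$. Then $\|\tilde g-g\|_\infty=O(h^s)$, and the derivatives of $\tilde g$ up to order two are $O(h^{s-2})$. For large $B$, choose $h$ to be a sufficiently large multiple of $B^{-1/(2-s)}$. This proves the upper bound in (b). For bounded $B$, use $\mathcal E_s(B)\le2$.

*Lower bound.* Take $\nu_\pm$ from Lemma EC.3, with supports $S_\pm$, and write $h=C_d\delta^2\sqrt{\log(1/\delta)}$ for its shift. Consider the function that equals $1$ within distance $\delta/2$ of $S_+$ and $-1$ elsewhere. Mollify it at scale $\delta/4$ and multiply by $a=c_1\delta^s$. For small $c_1$, this produces $g\in\mathcal H^s$ with $g=\pm a$ on $S_\pm$.

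Choose $\delta=c_2(B\sqrt{\log B})^{-1/(2-s)}$. For small $c_2$, we have $Bh\le a/2<1$ for all $B\ge2$.

Fix $\rho$ on $\Theta_B$, and let $F_x(z)=\rho(f_\theta(x)\le z)$. The right derivative of the posterior expected cost is $F_x(z)-\tau$. Since $\pi_\rho(x)$ is the smallest minimizer,

$$
\pi_\rho(x)\le z\iff F_x(z)\ge\tau\qquad(-1\le z<1). \tag{EC.6}
$$

Every predictor in $\Theta_B$ has slope of norm at most $B$. Applying Lemma EC.3 to each predictor and integrating over $\rho$ gives

$$
\int F_x(0)\,\nu_-(dx)\le\int F_x(Bh)\,\nu_+(dx).
$$

If $\pi_\rho(x)>0$ at some $x\in S_-$, the error there exceeds $a$. Otherwise, the left side is at least $\tau$ by (EC.6). Some $x\in S_+$ then has $F_x(Bh)\ge\tau$, so $\pi_\rho(x)\le a/2$. In both cases,

$$
\sup_{S_+\cup S_-}|\pi_\rho-g|\ge a/2. \tag{EC.7}
$$

This proves the lower bound.

*Positive risk gap.* By monotonicity in $B$, we may assume $B\ge2$. Let $X\sim(\nu_++\nu_-)/2$ and $Y=g(X)$, so that $R^\circ=0$. By (EC.6), all policies $\pi_\rho$ are $B$-Lipschitz, and they are uniformly bounded.

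If $\mathcal R_B^\star=0$, the Arzelà–Ascoli theorem gives a sequence of these policies that converges uniformly to a continuous policy of zero risk. That limit equals $g$ on $S_+\cup S_-$, which contradicts (EC.7). ∎

### EC.1.4 Omitted Proofs in Section 5

**Proof of Theorem 4.** Subtracting $\min_zc(z;y)$ from the cost changes neither $Q_n$ nor the regret. The resulting loss lies in $[0,L_c\operatorname{diam}\mathcal Z]$, so (F3) applies.

Let $g\in\mathcal G_L$ be an optimal policy. Then $\Pi\circ g$ is also optimal. By Lemmas EC.1 and EC.2, it has an $\varepsilon$-peeling with $K\le C'\varepsilon^{-(d+1)/2}$. Let $Q$ be $Q_0$ conditioned on the event

$$
\|\theta_{ij}-\theta_{ij}^\circ\|\le\varepsilon\quad\text{for all }i\le K,\ j\le J.
$$

For $B\ge CL$, these balls lie inside $\Theta_B$. Each has prior mass at least $\varepsilon^{d_y(d+1)}/C'$. Hence $\mathrm{KL}(Q\|Q_0)\le C'K\log(2/\varepsilon)$.

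Proposition 1 places no restriction on the later rows. So $\mathcal R(\rho[\omega])\le R^\circ+C\varepsilon$ for $Q$-almost every $\omega$. Now (F3) gives the bound. For consistency, let $n\to\infty$ and then $\varepsilon\downarrow0$. For the rate, take $\varepsilon=\lambda=n^{-2/(d+5)}$. ∎

**Proof of Theorem 5.** *Estimation.* Let $g\in\mathcal G_L$ be an optimal policy. The affine minorants of its convex components at the observed contexts are almost surely feasible in Step 1. The constraints ensure that $\hat g(x_l)=z_l\in\mathcal Z$ and $\hat g\in\mathcal G_{3L}$. By Condition 1(iii) and optimality in Step 1,

$$
\sum_lc(\Pi(\hat g(x_l));y_l)\le\sum_lc(g(x_l);y_l).
$$

Consider the functions $(x,y)\mapsto c(\Pi(\tilde g(x));y)-c(\Pi(0);y)$, for $\tilde g\in\mathcal G_{3L}$. They are bounded by $CL$ and depend on $\tilde g$ in a Lipschitz way in the supremum norm. Their entropy is therefore at most $C_d(L/u)^{d/2}$. Applying (F4) with $v=Lr_n$ gives

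$$
\mathbb E\,c(\Pi(\hat g(X));Y)\le R^\circ+C_dLr_n,
$$

with an additional factor $\log n$ when $d=4$.

*Realization.* Let $\psi$ be the control function of $\Pi\circ\hat g$. Each $x\in\mathbb B$ lies in a grid cube. By convexity, $\psi$ attains its maximum over that cube at a vertex $\xi\in2\mathbb B$. Then $\psi(\xi)\ge\psi(x)$ and $t_\xi(x)\le Mr_n$.

The sorted list is therefore an $Mr_n$-peeling. Its length is at most $C_dr_n^{-d}\le C_dn^2$. By Proposition 1, $\hat\rho$ is supported on $\Theta_{CL}$, and its risk exceeds that of $\Pi\circ\hat g$ by at most $CLr_n$.

*Lower bound.* We use two standard constructions. First choose $2n$ points $v_i\in\mathbb B$ at pairwise distance at least $2\delta$, where $\delta\asymp n^{-1/d}$ and $\delta\le1$. Let $\phi$ be a smooth function supported in $\mathbb B$ with $\phi(0)=1$. For independent uniform signs $\sigma_i$, put

$$
g_\sigma(x)=c_1\delta^2\sum_i\sigma_i\,\phi\big((x-v_i)/\delta\big).
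$$

For small $c_1$, this is a feasible policy in $\mathcal G_1$. Let $X$ be uniform on the $v_i$ and let $Y=g_\sigma(X)$. A new context is absent from the sample with probability at least $1/2$, and its sign is then independent of the data. Every method thus has average regret at least $\frac12\min\{\tau,1-\tau\}c_1\delta^2$, which is of order $n^{-2/d}$.

Second, let $Y\in\{0,1\}$ be independent of $X$, with $\mathbb P(Y=0)=\tau\pm\gamma$ and $\gamma=c_2n^{-1/2}$. The optimal policies are the constants $0$ and $1$, and the two regrets of any order sum to at least $\gamma$. For small $c_2$, Pinsker's inequality shows that the two sample laws have total variation distance at most $1/2$. One of the two expected regrets is then at least $\gamma/4$.

The larger of the two lower bounds has order $r_n$. ∎
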